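# A short proof of strong convergence for two projection-type methods for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Gibali, Thong and Tuan introduced a Mann-type and a viscosity-type projection and contraction method for solvable, monotone and Lipschitz continuous variational inequalities in real Hilbert spaces. They proved strong convergence when the anchoring weights tend to zero and have a divergent sum, and, for the Mann-type method, the relaxation weights stay away from zero. We give one short, self-contained proof of both theorems under their original hypotheses. It rests on a single inequality, valid at the steps where the distance to the expected limit is large and fails to drop by a prescribed amount. The proof needs no preliminary bound on the iterates, no lemma on real sequences and no division into cases.

**Keywords** Variational inequality · Projection and contraction method · Mann-type method · Viscosity method · Strong convergence

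**Mathematics Subject Classification** 47H05 · 47J20 · 47J25 · 65K15

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be monotone and Lipschitz continuous. This note concerns the variational inequality

$$\text{find } z\in C \text{ such that } \langle Az,x-z\rangle\ge 0\quad\forall x\in C. \tag{1}$$

Its solution set is written $S$ and is assumed to be nonempty.

Korpelevich's extragradient method [8] for (1) projects onto $C$ twice in each step. The *projection and contraction method* of He [6] and Sun [14] replaces the second projection by an explicit correction:

$$y_n=P_C(x_n-\tau_nAx_n),\qquad d_n=x_n-y_n-\tau_n(Ax_n-Ay_n),\qquad z_n=x_n-\gamma\eta_nd_n. \tag{2}$$

Gibali, Thong and Tuan [4] chose $\tau_n$ by a line search and $\eta_n$ by an explicit formula, both recalled in Sect. 3. They completed (2) either by the *Mann-type* update

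$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nz_n, \tag{3}$$

or, for a contraction $f$, by the *viscosity* update (cf. [5, 11])

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n. \tag{4}$$

Suppose that $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and in (3) that $\{\beta_n\}\subset(a,b)\subset(0,1-\alpha_n)$ with $a>0$. Their Theorems 3.1 and 3.2 state that (3) converges strongly to the solution of least norm, and (4) to the point $p=P_Sf(p)$.

In [4] the two theorems are proved separately. Each proof bounds the iterates, derives two recursions for $\|x_n-p\|^2$, and distinguishes two cases. One case uses the lemma of Xu [15], and the other uses the lemma of Maingé [9].

Several shortcuts are known for arguments of this kind. Saejung and Yotkaew [12] and He and Yang [7] move the two cases into a lemma on real sequences. One can also appeal to general convergence theorems for quasi-nonexpansive mappings, such as those in [1, 17]. Both options transfer the work to the result being quoted. Barros et al. [2, Lemma 3.1] use a level-crossing lemma for Halpern iterations in $\mathbb R^n$.

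The most economical complete argument we know, and the closest to ours, is that of Sulaver [13, Lemmas 2.1 and 2.2], written for a different iteration. It avoids the two cases and has four stages:

1. Bound the iterates by induction.
2. Derive a recursion for $\|x_n-p\|^2$ containing a residual term.
3. Absorb the residual, divided by $\alpha_n$, into the forcing term, and examine the indices where that term is large.
4. Solve the resulting linear recursion.

Here we work directly with the indices at which

$$\|x_{n+1}-p\|>\max\{2\varepsilon,\ \|x_n-p\|-(1-\rho)\varepsilon\alpha_n\},$$

where $\rho$ is the contraction constant of $f$. At these indices one inequality, (13) below, both bounds $x_{n+1}$ and separates it from $S$ by a fixed margin. Weak compactness then shows that there are only finitely many of them, and convergence follows at once. The induction for boundedness, the recursion with a residual and the linear recursion are all unnecessary.

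Looking at steps where the distance fails to decrease is Maingé's idea [9]. Testing the update against $x_{n+1}-p$ is customary for viscosity methods; see, e.g., [16]. The one-step estimates in Lemma 3.1 are essentially those of [4, 6, 14], and we prove them in full. Our contribution is the choice of indices above and the double use of (13).

Section 2 lists the basic facts we need. Section 3 proves one convergence theorem and reads off both results of [4]. Section 4 concludes.

## 2 Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Besides the Banach contraction principle, we use only the following textbook facts [3]. Every bounded sequence in $H$ has a weakly convergent subsequence. A nonempty closed convex set $K\subset H$ is weakly closed, and its metric projection $P_K$ is nonexpansive and satisfies

$$\langle x-P_Kx,\,q-P_Kx\rangle\le0\qquad\forall x\in H,\ q\in K. \tag{5}$$

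**Lemma 2.1** (Minty [10]) *Let $A$ be monotone and continuous. A point $z\in C$ belongs to $S$ if and only if $\langle Aq,z-q\rangle\le0$ for all $q\in C$. In particular, $S$ is closed and convex.*

*Proof* If $z\in S$, monotonicity gives $\langle Aq,z-q\rangle\le\langle Az,z-q\rangle\le0$. For the converse, take $q=z+t(x-z)$ with $x\in C$ and $t\in(0,1]$, divide by $t$, and let $t\to0$. Thus $S$ is an intersection of $C$ with closed convex sets. □

## 3 Main results

The following hypotheses are those of [4].

**Condition 3.1** The mapping $A:H\to H$ is monotone and $L$-Lipschitz continuous, and $S\ne\emptyset$.

**Condition 3.2** The mapping $f:H\to H$ is $\rho$-Lipschitz continuous for some $\rho\in[0,1)$.

**Condition 3.3** The weights satisfy $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

By Lemma 2.1, $P_S\circ f$ is a well-defined contraction. Let $p$ be its unique fixed point and put $u:=f(p)-p$. Then (5) gives

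$$\langle u,z-p\rangle\le0\qquad\forall z\in S. \tag{6}$$

### 3.1 A common form of the two algorithms

Letting the relaxation parameter vary allows us to treat (3) and (4) together.

**Algorithm 3.1**

**Initialization:** Fix $\lambda>0$, $l,\mu\in(0,1)$, numbers $0<\theta\le\theta_n\le\gamma<2$, and $x_0\in H$.

**Step 1.** Let $\tau_n$ be the largest number in $\{\lambda,\lambda l,\lambda l^2,\dots\}$ for which $y_n=P_C(x_n-\tau_nAx_n)$ satisfies

$$\tau_n\|Ax_n-Ay_n\|\le\mu\|x_n-y_n\|. \tag{7}$$

**Step 2.** Define $d_n$ by (2) and set

$$\eta_n=(1-\mu)\frac{\|x_n-y_n\|^2}{\|d_n\|^2},\qquad w_n=x_n-\theta_n\eta_nd_n,$$

with $\eta_n=0$ if $x_n=y_n$.

**Step 3.** Set $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)w_n$ and return to Step 1.

Every trial step size not exceeding $\mu/L$ passes the test (7). Hence the search terminates, and $\tau_n\ge\tau_*:=\min\{\lambda,\mu l/L\}>0$. Moreover, (7) says that $\|d_n-(x_n-y_n)\|\le\mu\|x_n-y_n\|$, so

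$$\|d_n\|\le2\|x_n-y_n\|,\qquad\langle x_n-y_n,d_n\rangle\ge(1-\mu)\|x_n-y_n\|^2. \tag{8}$$

In particular, $d_n\ne0$ when $x_n\ne y_n$, and $\eta_n$ is well defined.

*Remark 3.1* The algorithms in [4] stop when $x_n=y_n$. By (5), $x_n$ is then a solution, although it need not be $p$. The convergence theorems of [4] therefore concern infinite runs. Our convention $\eta_n=0$ leaves those runs unchanged and lets the others continue.

**Lemma 3.1** *Under Conditions 3.1 and 3.2, the sequences of Algorithm 3.1 satisfy*

$$\tau_n\langle Aq,y_n-q\rangle\le\langle d_n,y_n-q\rangle\qquad\forall q\in C, \tag{9}$$

$$\|w_n-p\|^2\le\|x_n-p\|^2-\frac{2-\gamma}{\gamma}\|x_n-w_n\|^2, \tag{10}$$

$$\|x_n-w_n\|\ge\frac{\theta(1-\mu)}{2}\|x_n-y_n\|. \tag{11}$$

*Proof* Since $d_n-\tau_nAy_n=(x_n-\tau_nAx_n)-y_n$, inequality (5) and monotonicity give

$$\langle d_n,y_n-q\rangle\ge\tau_n\langle Ay_n,y_n-q\rangle\ge\tau_n\langle Aq,y_n-q\rangle,$$

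which is (9).

If $x_n=y_n$, then $w_n=x_n$, and (10) and (11) are trivial. Assume that $x_n\neq y_n$. Since $p\in S$, taking $q=p$ in (9) gives $\langle d_n,y_n-p\rangle\ge0$. Adding this to the second inequality in (8) yields $\langle x_n-p,d_n\rangle\ge\eta_n\|d_n\|^2$. Therefore

$$\|w_n-p\|^2\le\|x_n-p\|^2-(2\theta_n-\theta_n^2)\eta_n^2\|d_n\|^2=\|x_n-p\|^2-\Big(\frac2{\theta_n}-1\Big)\|x_n-w_n\|^2,$$

and (10) follows from $\theta_n\le\gamma$.

Finally, $\|x_n-w_n\|=\theta_n(1-\mu)\|x_n-y_n\|^2/\|d_n\|$, so the first inequality in (8) gives (11). □

**Theorem 3.1** *Under Conditions 3.1–3.3, the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $p\in S$ with $p=P_Sf(p)$.*

*Proof* Put $e_n=\|x_n-p\|$ and $\kappa=1-\rho\in(0,1]$. Fix $\varepsilon>0$ and let

$$J=\big\{n:\ e_{n+1}>\max\{2\varepsilon,\ e_n-\kappa\varepsilon\alpha_n\}\big\}. \tag{12}$$

It suffices to show that $J$ is finite. Indeed, if no $n\ge N$ lies in $J$, then

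$$e_n\le\max\Big\{2\varepsilon,\ e_N-\kappa\varepsilon\sum_{k=N}^{n-1}\alpha_k\Big\}\qquad\forall n\ge N.$$

The right-hand side equals $2\varepsilon$ for large $n$, and $\varepsilon$ is arbitrary.

**Claim 1.** For every $n\in J$,

$$\kappa\,e_{n+1}(e_{n+1}-\varepsilon)\le\langle u,x_{n+1}-p\rangle. \tag{13}$$

Take the inner product of

$$x_{n+1}-p=(1-\alpha_n)(w_n-p)+\alpha_n\big(f(x_n)-f(p)\big)+\alpha_nu$$

with $x_{n+1}-p$. We have $\|w_n-p\|\le e_n$ by (10), $\|f(x_n)-f(p)\|\le\rho e_n$, and $e_n<e_{n+1}+\kappa\varepsilon\alpha_n$ by (12). Hence

$$\begin{aligned}
e_{n+1}^2&\le(1-\kappa\alpha_n)\,e_ne_{n+1}+\alpha_n\langle u,x_{n+1}-p\rangle\\
&\le(1-\kappa\alpha_n)\,e_{n+1}^2+\kappa\varepsilon\alpha_ne_{n+1}+\alpha_n\langle u,x_{n+1}-p\rangle.
\end{aligned}$$

Subtracting $e_{n+1}^2$ and dividing by $\alpha_n$ gives (13).

**Claim 2.** The set $J$ is finite.

Suppose not, and let $n\to\infty$ within $J$. By (13) and the Cauchy–Schwarz inequality, $e_{n+1}\le\varepsilon+\|u\|/\kappa$. Since $e_n<e_{n+1}+\varepsilon$, the points $x_n$, $w_n$ and $f(x_n)$ are bounded on $J$. Thus

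$$x_{n+1}-w_n=\alpha_n\big(f(x_n)-w_n\big)\to0.$$

By (10), (12) and the triangle inequality,

$$\frac{2-\gamma}{\gamma}\|x_n-w_n\|^2\le2e_n\big(e_n-\|w_n-p\|\big)\le2e_n\big(\kappa\varepsilon\alpha_n+\|x_{n+1}-w_n\|\big)\to0.$$

Now (11) and (8) give $x_n-y_n\to0$ and $d_n\to0$. Consequently $x_{n+1}-y_n\to0$ as well.

The points $y_n\in C$ are bounded on $J$. Pass to a subsequence along which $y_n\rightharpoonup z\in C$, so that also $x_{n+1}\rightharpoonup z$. For each $q\in C$, (9) gives

$$\langle Aq,z-q\rangle=\lim\,\langle Aq,y_n-q\rangle\le\lim\frac{\|d_n\|\,\|y_n-q\|}{\tau_*}=0.$$

Hence $z\in S$ by Lemma 2.1. But $e_{n+1}>2\varepsilon$ on $J$, so passing to the limit in (13) yields $\langle u,z-p\rangle\ge2\kappa\varepsilon^2>0$. This contradicts (6). □

### 3.2 The Mann-type and viscosity algorithms

In both statements below, $\gamma\in(0,2)$, the quantities $\tau_n$, $y_n$, $d_n$, $\eta_n$ are computed as in Algorithm 3.1, and $z_n=x_n-\gamma\eta_nd_n$. These are the iterations of [4].

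**Corollary 3.1** ([4, Theorem 3.1]) *Let Conditions 3.1 and 3.3 hold, and suppose that $a\le\beta_n\le1-\alpha_n$ for some $a>0$ and all $n$. Then the sequence defined by (3) converges strongly to the element of $S$ of least norm.*

*Proof* Update (3) can be written as

$$x_{n+1}=(1-\alpha_n)(x_n-\theta_n\eta_nd_n),\qquad\theta_n=\frac{\gamma\beta_n}{1-\alpha_n}\in[a\gamma,\gamma].$$

Theorem 3.1 with $f=0$ and $\theta=a\gamma$ gives $x_n\to P_S0$. □

The hypothesis on $\beta_n$ follows from the requirement $\{\beta_n\}\subset(a,b)\subset(0,1-\alpha_n)$ of [4].

**Corollary 3.2** ([4, Theorem 3.2]) *Under Conditions 3.1–3.3, the sequence defined by (4) converges strongly to the point $p\in S$ with $p=P_Sf(p)$.*

*Proof* Apply Theorem 3.1 with $\theta_n=\theta=\gamma$. □

## 4 Conclusions

Under their original hypotheses, both strong convergence theorems of [4] follow from the one-step estimates of the projection and contraction method, Minty's lemma and inequality (13). That inequality supplies the boundedness needed to extract a weak limit, and it also supplies the contradiction once the limit is known to solve (1). The methods themselves are unchanged, so we refer to [4] for numerical experiments.
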